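\documentclass[11pt,oneside]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Posterior inconsistency of non-linear latent variable models on manifolds: a sharp threshold for Mat\'ern priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Gaussian process latent variable models are designed for data on a low-dimensional manifold, but their posterior theory assumes a true density in the ambient space. We study data drawn from a continuous density on a smooth compact $d$-dimensional submanifold of $\R^D$, $D>d$, with latent variables uniform on $[0,1]^d$. The transfer function has a Mat\'ern-type prior with random amplitude and regularity $\beta$ (at least $1/2$ if $d=1$), conditioned to be bounded if $\beta\ge D/(D-d)$. If $\sigma$ is the noise level and $\sigma^{-\kappa}$ has a gamma prior, we prove that the posterior is weakly consistent at every such density if and only if $\kappa>2d/(2\beta+d)$. For the remaining $\kappa$, and for a half-Cauchy prior on $\sigma$, the posterior is asymptotically confined to a fixed compact set of distributions. Unless $(d,\beta)=(1,1/2)$, it is then inconsistent on an open and dense set of densities. For a noise-free Brownian model and a positive density on an arc, we locate the posterior up to an error that vanishes as $D$ grows: the fitted density is proportional to the reciprocal of the true one.

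\section{Introduction}

A non-linear latent variable model (NL-LVM) represents observations in $\R^D$ as noisy images of $d$-dimensional latent variables under an unknown transfer function. Well-known examples are the generative topographic mapping \cite{BSW} and the Gaussian process latent variable model \cite{Law}. One takes $d<D$ because the data are believed to lie on or near a $d$-dimensional manifold. A Bayesian treatment, in which the latent variables are integrated out, is advocated as a protection against overfitting \cite{TL}.

The posterior theory of these models began with the univariate density model of Kundu and Dunson \cite{KD}. Contraction rates were studied in \cite{PBD}, by Zhou, Pati, Bhattacharya and Dunson \cite{ZPBD}, and in \cite{PZBDP}; see \cite{KC} for a multivariate maximum likelihood counterpart. Zhou et al.\ motivate their work by manifold learning and name multivariate and latent factor models as extensions. They also replace the conjugate inverse-gamma prior on the noise variance $\sigma^2$ by an inverse-gamma prior on $\sigma$, so as to have more mass near zero. All these papers assume that the data have a Lebesgue density, which excludes data on a manifold.

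For such data the Kullback--Leibler divergence from the truth to every model density is infinite, and Schwartz's theorem \cite{Sch} does not apply. Existing rate results keep the data in a neighborhood of positive width around the manifold \cite{BRR}, or add noise to them \cite{CKKL}. The work closest to ours is that of Dai and Wipf \cite{DW} and Loaiza-Ganem et al.\ \cite{LRCC}. They show that the likelihood can diverge along densities that converge to a wrong distribution on the right manifold, which the latter authors call \emph{manifold overfitting}. The likelihood also diverges along densities converging to the right distribution, so this does not determine what a posterior does.

This article determines it for a standard class of priors. We first prove a consistency theorem for manifold data, valid for general priors on the transfer function when $\sigma^{-\kappa}$ is gamma distributed. It covers the squared exponential prior of \cite{ZPBD} on sufficiently smooth manifolds. Our main result is a converse for Mat\'ern-type priors with random amplitude. Under the conditions listed in the abstract, consistency at all continuous densities holds exactly when $\kappa>2d/(2\beta+d)$. The conjugate noise prior ($\kappa=2$) is therefore always safe in this class. The noise prior of \cite{ZPBD} ($\kappa=1$) fails exactly when $\beta\le d/2$, and the half-Cauchy prior always fails. The failure occurs on every smooth compact manifold, at smooth positive densities, and along the whole sequence of sample sizes. Finally, for a noise-free Brownian model on an arc in high ambient dimension, we show that the posterior puts the most mass where the data are rarest.

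Section \ref{sec:not} fixes notation and quotes the background results. Section \ref{sec:truth} describes the true distribution. Section \ref{sec:model} introduces the model and the consistency theorem. The main theorems are stated in Section \ref{sec:main}, prepared in Section \ref{sec:aux} and proved in Section \ref{sec:proof}. Section \ref{sec:disc} discusses what remains open.

\section{Notations}\label{sec:not}

Let $I=[0,1]^d$ and $m=D-d\ge1$. We write $\phi_\sigma$ for the $\mathrm N(0,\sigma^2I_D)$ density, $P\psi$ for $\int\psi\,dP$, and $\log_+x$ for $\max(\log x,0)$. For $h:I\to\R^D$, $\norm h_\infty$ is the supremum of $|h|$ and $\nu_h$ is the image of the uniform distribution on $I$ under $h$. The Sobolev space of order $s$ on $I$ is $H^s$. Positive constants $c,C$ may change from line to line.

Let $W$ be a continuous centered Gaussian process on $I$ with $D$ independent and identically distributed coordinates. Denote its reproducing kernel Hilbert space (RKHS) by $\mathbb H$, and the unit balls of $\mathbb H$ and of $C(I;\R^D)$ by $\mathbb H_1$ and $\mathbb B_1$. We say that $W$ has \emph{regularity} $\beta>0$ if $\mathbb H=H^s$ with equivalent norms, where
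\[ s=\beta+d/2 . \]
The Mat\'ern process with smoothness parameter $\beta$ is an example. So is Brownian motion with a standard normal initial value, with $d=1$ and $\beta=1/2$.

We use three known inequalities. First, for $h\in H^s$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:small}
\mathrm P(\norm{W-h}_\infty\le\epsilon)\ge\exp\{-C\norm h_{H^s}^2-C\epsilon^{-d/\beta}\}.
\end{equation}
This combines the bound $C\epsilon^{-d/s}$ for the sup-norm entropy of $\mathbb H_1$ \cite{ET} with \cite[Theorem 1.2]{LL} and the Cameron--Martin formula. Second, Borell's inequality (see \cite{VZ08}) gives, whenever $\mathrm P(\norm W_\infty\le\epsilon)\ge1/2$,
\begin{equation}\label{eq:borell}
\mathrm P(W\notin t\mathbb H_1+\epsilon\mathbb B_1)\le e^{-t^2/2},\qquad t\ge0.
\end{equation}
Third, suppose $s\ge1$. If $\beta<1$ let $p=d/(1-\beta)$, and if $\beta\ge1$ let $p$ be any number in $[2s,\infty)$. Then $p>d$, the exponent $\gamma=(1-d/p)/\beta$ lies in $[1/s,1]$, and
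\begin{equation}\label{eq:GN}
\norm{\nabla h}_{L_p(I)}\le C\norm h_\infty^{1-\gamma}\norm h_{H^s}^{\gamma}.
\end{equation}
Indeed the right side bounds the $W^{\gamma s,2/\gamma}$ norm by the Gagliardo--Nirenberg inequality \cite{BM}, and that space embeds in $W^{1,p}$.

\section{Assumptions on the true distribution}\label{sec:truth}

\begin{ass}\label{ass:truth}
$M\subset\R^D$ is a compact $d$-dimensional submanifold of class $C^\alpha$, $1<\alpha\le\infty$, possibly with boundary or corners. The observations $Y_1,Y_2,\dots$ are independent with law $P_0$, which has a continuous density $f_0$ with respect to the volume measure $\vol$ of $M$.
\end{ass}

The manifold is unknown to the statistician. It is locally contained in a graph of small slope over its tangent plane. Hence, with $c_d$ the volume of the unit ball of $\R^d$,
\begin{equation}\label{eq:vol}
\sup_{z\in\R^D}\frac{\vol\{y\in M:|y-z|\le r\}}{c_dr^d}\quad\text{is bounded, and is at most $1+o(1)$ as $r\to0$.}
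\end{equation}
Integration over the level sets of $\phi_t$ then gives
\begin{equation}\label{eq:frost}
\int\phi_t(y-z)\,dP_0(y)\le C\norm{f_0}_\infty\,t^{-m},\qquad t>0,\ z\in\R^D.
\end{equation}

\section{The NL-LVM model}\label{sec:model}

The multivariate form of the model in \cite{KD,ZPBD} is
\[ Y_i=\mu(\eta_i)+\sigma\epsilon_i,\qquad \eta_i\sim\mathrm U(I),\quad\epsilon_i\sim\mathrm N(0,I_D), \]
with independent priors $\Pi_\mu$ and $\Pi_\sigma$. Given $(\mu,\sigma)$, an observation has law $P_{\mu,\sigma}$, with density
\[ f_{\mu,\sigma}(y)=\int_I\phi_\sigma(y-\mu(u))\,du=(\phi_\sigma*\nu_\mu)(y). \]
Let $\Pi_n$ denote the posterior given $Y_1,\dots,Y_n$. It is \emph{consistent} at $f_0$ if $\Pi_n(P_{\mu,\sigma}\in\mathcal U)\to1$ almost surely for every weak neighborhood $\mathcal U$ of $P_0$. We say that it \emph{misses} $f_0$ if $\Pi_n(P_{\mu,\sigma}\in\mathcal U)\to0$ almost surely for some such $\mathcal U$.

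The following substitute for Schwartz's theorem is proved in the appendix.

\begin{thm}\label{thm:cons}
Let Assumption \ref{ass:truth} hold and let $\sigma^{-\kappa}\sim\mathrm{Ga}(a_\sigma,b_\sigma)$ with $\kappa>0$. Suppose there is $B>\max_{y\in M}|y|$ such that every $\mu^*\in C^\alpha(I;\R^D)$ with $\norm{\mu^*}_\infty<B$ satisfies
\begin{equation}\label{eq:cond}
-\log\Pi_\mu(\norm{\mu-\mu^*}_\infty\le\delta)=o(\delta^{-\kappa}),\qquad\delta\to0.
\end{equation}
Then the posterior is consistent at $f_0$.
\end{thm}

\begin{rem}
Let the coordinates of $\mu$ be independent rescaled squared exponential processes, with a gamma prior on the $d$th power of each inverse length scale. For finite $\alpha$, the left side of \eqref{eq:cond} is at most $\delta^{-d/\alpha}$ times a power of $\log(1/\delta)$ \cite[Section 5.1]{VZ09}. The posterior is thus consistent when $\alpha\kappa>d$. For the noise prior of \cite{ZPBD} this condition is $\alpha>d$.
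\end{rem}

\section{The main theorems}\label{sec:main}

From here until the appendix, $M$ is of class $C^\infty$, except in Lemma \ref{lem:cover}.

\begin{ass}\label{ass:mu}
$\Pi_\mu$ is the law of $Z+\tau W$ conditioned on $\norm{Z+\tau W}_\infty<B$. Here $Z,\tau,W$ are independent and:
\begin{enumerate}
\item[(a)] $Z\sim\mathrm N(0,I_D)$, and $W$ has regularity $\beta$ with $s=\beta+d/2\ge1$;
\item[(b)] $\tau>0$ and $\mathrm P(t\le\tau\le2t)\ge\exp(-Ct^{-2})$ for small $t$;
\item[(c)] $\max_{y\in M}|y|<B\le\infty$, and $B<\infty$ if $\beta\ge D/(D-d)$.
\end{enumerate}
\end{ass}

Condition (b) holds for gamma and inverse-gamma priors on $\tau^2$ and for the half-Cauchy prior on $\tau$. By (c), no conditioning is needed when $\beta<D/(D-d)$, in particular when $\beta\le1$.

\begin{ass}\label{ass:sigma}
$\sigma>0$ and $\Pi_\sigma(t\le\sigma\le2t)\ge\exp(-Ct^{-d/s})$ for small $t$.
\end{ass}

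This holds if $\sigma^{-\kappa}$ is gamma distributed with $\kappa\le d/s$. It also holds for half-Cauchy, uniform and log-normal priors on $\sigma$.

\begin{thm}\label{thm:conf}
Let Assumptions \ref{ass:truth}, \ref{ass:mu} and \ref{ass:sigma} hold, with $\norm{f_0}_\infty\le F$. There is $R<\infty$, depending only on $M$, $F$ and the priors, such that for every $\epsilon>0$ the posterior probability of the event
\[ \sigma\le Rn^{-s/d},\qquad\max_{i\le n}|Y_i-\mu(\eta_i)|\le\epsilon,\qquad\inf_{\norm h_{H^s}\le R}\norm{\mu-h}_\infty\le\epsilon \]
tends to one almost surely.
\end{thm}

The fitted surface thus passes close to all the data, but no amount of data makes it leave a fixed Sobolev ball. This yields the threshold.

\begin{thm}\label{thm:sharp}
Let Assumptions \ref{ass:truth} and \ref{ass:mu} hold.
\begin{enumerate}
\item[(i)] If $\sigma^{-\kappa}$ is gamma distributed with $\kappa>d/s=2d/(2\beta+d)$, the posterior is consistent at every continuous density on $M$.
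\item[(ii)] Under Assumption \ref{ass:sigma}, in particular if $\kappa\le d/s$, the posterior misses some smooth positive density on $M$.
\item[(iii)] Under Assumption \ref{ass:sigma} and if $s>1$, it misses every member of a set that is open and dense, for the supremum norm, among the continuous densities on $M$.
\end{enumerate}
\end{thm}

The condition $s>1$ excludes only $(d,\beta)=(1,1/2)$. The proof of (iii) shows that a ripple of arbitrarily small amplitude and sufficiently high frequency turns any continuous density into one that is missed.

The mechanism can be described informally. At amplitude $\tau$, the process can be predicted from $n$ points with error about $\tau n^{-\beta/d}$. The data do not spread in the $m$ normal directions, so the marginal likelihood contains a factor $\tau^{-mn}$. Balancing it against the prior factor $\exp(-\norm\mu_{\mathbb H}^2/2\tau^2)$ gives $\tau\asymp n^{-1/2}$. The roughness penalty is then of order $n$ and the likelihood never overtakes it. The same decay of the estimated amplitude is known in noise-free interpolation with observed inputs \cite{KWTOS}. Here the inputs are latent, and the main difficulty is that they may cluster and make the prediction errors smaller still.

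The last theorem shows how wrong the answer can be. It concerns the model with $\sigma=0$, the true noise level. Given $\tau$ and distinct $\eta_i$, the sample still has a Gaussian density, so Bayes' formula defines the posterior of $(\eta,\tau)$. Given these, $\mu$ is the Gaussian process conditioned on $\mu(\eta_i)=Y_i$.

\begin{thm}\label{thm:recip}
Let $d=1$, $\sigma=0$ and $\mu=Z+\tau W$, where $W$ is Brownian motion with a standard normal initial value. Suppose that, for some $a>0$, the prior density $g$ of $\tau^2$ satisfies $g(A)\le CA^{a-1}$ for all $A$ and $g(A)\ge cA^{a-1}$ near zero.

For every $\epsilon>0$ and $\Lambda\ge1$ there is $D_0=D_0(\epsilon,\Lambda)$ with the following property. Let $D\ge D_0$, let $M$ be an arc, and let $f_0$ be continuous with $\max f_0\le\Lambda\min f_0$. Let $P^*$ be the probability on $M$ with density proportional to $1/f_0$. Then for every continuous $\psi:\R^D\to[0,1]$,
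\[ \Pi_n(|\nu_\mu\psi-P^*\psi|>\epsilon)\to0\quad\text{in probability.} \]
\end{thm}

A gamma prior on $\tau^2$ and a half-Cauchy prior on $\tau$ satisfy the hypothesis. Self-organizing maps are known to distort a density by a power, with exponent $2/3$ in the setting of \cite{RS}. For this posterior the exponent approaches $-1$.

\section{Auxiliary results}\label{sec:aux}

We begin with lower bounds for the likelihood. Put $\tilde f_{\mu,\sigma}=(2\pi\sigma^2)^{m/2}f_{\mu,\sigma}$.

\begin{lem}\label{lem:cover}
Let Assumption \ref{ass:truth} hold with any $\alpha>1$, and let $B>\max_M|y|$ and $\epsilon>0$. There are $\mu^*\in C^\alpha$ with $\norm{\mu^*}_\infty<B$ and $t\in(0,1]$ such that
\[ \underline f_\delta(y)=\inf\{\tilde f_{\mu,\sigma}(y):0<\sigma\le\delta,\ \norm{\mu-\mu^*}_\infty\le t\sigma\} \]
satisfies $\inf_M\underline f_1>0$ and $\lim_{\delta\downarrow0}\underline f_\delta\ge e^{-2\epsilon}f_0$ almost everywhere on $M$.
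\end{lem}

\begin{proof}
Cover $M$ by the relative interiors of finitely many embedded cubes $\varphi_j(I)$. A partition of unity writes $P_0$ as the sum of the images under $\varphi_j$ of measures with continuous densities $p_j$ on $I$. Choose smooth $\bar p_j>p_j$ with $\sum_j\int\bar p_j<e^\epsilon$, and disjoint closed slabs $I_j\subset I$ of volumes $e^{-\epsilon}\int\bar p_j$. The successive conditional quantile maps give a smooth diffeomorphism $T_j:I_j\to I$ carrying Lebesgue measure to the measure with density $e^{-\epsilon}\bar p_j$. Set $\mu^*=\varphi_j\circ T_j$ on $I_j$. Extend each piece slightly and multiply by cutoff functions, to obtain a $C^\alpha$ map on $I$ with $\norm{\mu^*}_\infty<B$.

This map is Lipschitz and its image contains $M$. For $y\in M$, $\sigma\le1$ and $\norm{\mu-\mu^*}_\infty\le\sigma$, we therefore have $|\mu-y|\le C\sigma$ on a set of measure at least $c\sigma^d$. This proves the first claim.

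For almost every $y$, each preimage $u_j\in I_j$ of $y$ is interior to $I_j$. Substituting $u=u_j+\sigma x$ and applying Fatou's lemma gives
\[ \lim_{\delta\downarrow0}\underline f_\delta(y)\ge\sum_j\frac1{\operatorname{Jac}\mu^*(u_j)}\int_{\R^d}(2\pi)^{-d/2}e^{-(|x|+t)^2/2}\,dx . \]
The sum is the density of the image of Lebesgue measure on $\bigcup_jI_j$, so it is at least $e^{-\epsilon}f_0(y)$. The integral exceeds $e^{-\epsilon}$ for small $t$.
\end{proof}

In the next four lemmas Assumption \ref{ass:mu} is in force. Let $\Pi^0$ be the joint prior before conditioning on $\norm\mu_\infty<B$, and put
\[ \delta_n=n^{-s/d},\qquad\mathcal Z_n=\int_{\norm\mu_\infty<B}\prod_{i=1}^nf_{\mu,\sigma}(Y_i)\,d\Pi^0 . \]

\begin{lem}\label{lem:evid}
For smooth $\mu^*$ with $\norm{\mu^*}_\infty<B$ and small $\delta$,
\[ \Pi_\mu(\norm{\mu-\mu^*}_\infty\le\delta)\ge\Pi^0(\norm{\mu-\mu^*}_\infty\le\delta)\ge\exp(-C\delta^{-d/s}). \]
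Under Assumption \ref{ass:sigma}, $\mathcal Z_n\ge e^{-Cn}\delta_n^{-mn}$ for all large $n$ and all samples in $M$.
\end{lem}

\begin{proof}
Restrict to $|Z|\le\delta/2$ and $\tau\in[t,2t]$, where $t=\delta^{d/2s}$. Apply \eqref{eq:small} with $h=\mu^*/\tau$ and $\epsilon=\delta/(4t)=\delta^{\beta/s}/4$. Each of the three probabilities is at least $\exp(-C\delta^{-d/s})$.

Now take $\mu^*$ from Lemma \ref{lem:cover}, applied to the uniform density on $M$ with $\epsilon=1$. If $\sigma\in[\delta_n,2\delta_n]$ and $\norm{\mu-\mu^*}_\infty\le c\delta_n$, then $f_{\mu,\sigma}\ge c\delta_n^{-m}$ on $M$. This event has prior probability at least $e^{-Cn}$, because $\delta_n^{-d/s}=n$.
\end{proof}

For upper bounds we condition on $\theta=(\eta_1,\dots,\eta_n,\tau,\sigma)$. Under $\Pi^0$ the model is then a Gaussian process regression, whose standard formulas we recall. The sample $Y$ has density
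\[ \mathcal L_\theta=\prod_{i=1}^n\phi_{\sqrt{v_i}}(Y_i-\hat Y_i), \]
where $\hat Y_i$ and $v_iI_D$ are the mean and covariance of $Y_i$ given the earlier observations. The $v_i$ depend on $\theta$ only. Define
\[ J(h)=\min_{z\in\R^D}\Big\{|z|^2+\frac{\norm{h-z}_{\mathbb H}^2}{\tau^2}\Big\}+\frac1{\sigma^2}\sum_{i=1}^n|Y_i-h(\eta_i)|^2 . \]
Its minimum is $Q=\sum_i|Y_i-\hat Y_i|^2/v_i$, attained when $h$ and $z$ are the conditional means of $\mu$ and $Z$. Given $(\theta,Y)$, $\mu$ is Gaussian with mean $\hat\mu$, say, and $J(h)-Q$ is the squared norm of $h-\hat\mu$ in the RKHS of this conditional law. Put
\[ Q_B=\inf\{J(h):\norm h_\infty<B\}\ge Q,\qquad q=1+Q_B/n . \]

\begin{lem}\label{lem:convex}
$\Pi^0(\norm\mu_\infty<B\mid\theta,Y)\le e^{-(Q_B-Q)/2}$.
\end{lem}

\begin{proof}
Let $0<t<Q_B-Q$. The convex set $\{J\le Q+t\}$ is disjoint from the open convex set $\{\norm h_\infty<B\}$. By the Hahn--Banach theorem, some continuous linear functional $L$ is smaller on the second set than
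\[ \inf\{L(h):J(h)\le Q+t\}=L(\hat\mu)-\sqrt t\,\operatorname{sd}(L(\mu)\mid\theta,Y). \]
This half-space has conditional probability at most $e^{-t/2}$.
\end{proof}

Let $r_i=\min_{j<i}|\eta_i-\eta_j|$, with $r_1=\sqrt d$. The proof of Theorem \ref{thm:conf} compares $q$ with three quantities:
\[ X=\frac1n\sum_i\log\frac{\sqrt{v_i}}{\delta_n},\qquad T=\log(\tau\sqrt n),\qquad V=\frac1n\sum_i\log_+\frac1{n^{1/d}r_i}. \]
They measure the prediction error, the amplitude and the clustering of the latent variables. Let also $\rho_i=\min_{j\ne i}|Y_i-Y_j|$. From now on, constants depend on $f_0$ only through $F$ in all arguments leading to Theorem \ref{thm:conf}.

\begin{lem}\label{lem:moment}
\begin{enumerate}
\item[(a)] $v_i\ge\sigma^2+c\tau^2r_i^{2\beta}$. Consequently $X\ge T-\beta V-C$.
\item[(b)] For $0<b<d/\beta$,
\[ \mathrm E_{P_0}\int e^{n(mX+b\beta V)+Q/4}\,\mathcal L_\theta\,d\Pi^0(\theta)\le C^n\delta_n^{-mn}. \]
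\item[(c)] Almost surely, $n^{-1}\sum_i\log_+\{1/(n^{1/d}\rho_i)\}\le C$ for all large $n$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) This is the usual local nondeterminism bound (compare \cite{Pitt}). A rescaled smooth bump $h$ satisfies $h(\eta_i)=1$, $h(\eta_j)=0$ for $j<i$, and $\norm h_{H^s}\le Cr_i^{-\beta}$. For any coefficients $a_j$, the reproducing property gives
\[ 1=h(\eta_i)-\sum_{j<i}a_jh(\eta_j)\le Cr_i^{-\beta}\operatorname{sd}\Big(W_1(\eta_i)-\sum_{j<i}a_jW_1(\eta_j)\Big). \]
Conditioning on $Z$ and on $W(\eta_j),\epsilon_j$ for $j<i$ can only reduce $v_i$, which proves the first claim. The second follows because $\delta_n=n^{-1/2-\beta/d}$.

(b) We have $e^{Q/4}\mathcal L_\theta=2^{Dn/2}\prod_i\phi_{\sqrt{2v_i}}(Y_i-\hat Y_i)$. Integrate $Y_n,\dots,Y_1$ in turn against $P_0$. By \eqref{eq:frost} the result is at most $C^n\prod_iv_i^{-m/2}=C^n\delta_n^{-mn}e^{-nmX}$. Next, $\mathrm P(n^{1/d}r_i\le x\mid\eta_1,\dots,\eta_{i-1})\le Cx^d$. Since $b\beta<d$, the variable $\max\{1,(n^{1/d}r_i)^{-b\beta}\}$ has bounded conditional mean. Hence $\mathrm Ee^{nb\beta V}\le C^n$.

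(c) By \eqref{eq:vol}, the last argument applies to the $Y_i$, with exponent $1/2$ in place of $b\beta$. Apply it to the sample in its given order and in reverse order. Each $\rho_i$ is the smaller of the two resulting distances. Markov's inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

The next lemma limits what can be gained by clustering. Two nearby latent variables must be mapped close to two distinct observations, and this costs Sobolev norm.

\begin{lem}\label{lem:geom}
Let $\gamma$ be as in \eqref{eq:GN}. Put $\omega=(1-\gamma)/\gamma$ if $B=\infty$ and $\omega=0$ if $B<\infty$. If the sample satisfies the bound in Lemma \ref{lem:moment}(c), then for every $\theta$ with distinct $\eta_i$,
\[ X\ge-C-C\log q-\omega\max(T,0). \]
\end{lem}

\begin{proof}
Choose $h$ with $\norm h_\infty<B$ and $J(h)\le nq$. Put $H=\norm{h-h(0)}_\infty$ and $e_i=|Y_i-h(\eta_i)|$. Then
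\begin{equation}\label{eq:h}
\norm{h-h(0)}_{H^s}\le C\tau\sqrt{nq},\qquad H\le\min(2B,Ce^T\sqrt q),\qquad\sum_ie_i^2\le\sigma^2nq .
\end{equation}
Let $\eta_{i'}$ be a nearest neighbor of $\eta_i$. Let $O_i$ be the closed ball with center $\eta_i$ and radius $|\eta_i-\eta_{i'}|\le r_i$. If $u\in O_i\cap O_j$ with $i\ne j$, then $|\eta_i-\eta_j|\ge\max(|u-\eta_i|,|u-\eta_j|)$. Thus $\eta_i$ and $\eta_j$ subtend an angle of at least $\pi/3$ at $u$, unless one of them equals $u$. So every point lies in at most $C$ of the balls. In particular every index occurs at most $C$ times as an $i'$.

Put $g_i=\norm{\nabla h}_{L_p(O_i\cap I)}$. Morrey's inequality on the convex set $O_i\cap I$, with $1-d/p=\gamma\beta$, gives
\[ \rho_i\le|Y_i-Y_{i'}|\le Cr_i^{\gamma\beta}g_i+e_i+e_{i'} . \]
By bounded overlap, \eqref{eq:GN} and \eqref{eq:h},
\[ \frac1n\sum_ig_i\le Cn^{-1/p}H^{1-\gamma}(\tau\sqrt{nq})^\gamma,\qquad\frac1n\sum_i(e_i+e_{i'})\le C\sigma\sqrt q . \]
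Now $n^{1/d-1/p}=n^{\gamma\beta/d}$, and $n^{1/d}\le1/\delta_n$ because $s\ge1$. Also $\tau r_i^\beta\le C\sqrt{v_i}$ and $\sigma\le\sqrt{v_i}$. It follows that there are numbers $a_i\ge1$ with $n^{-1}\sum_ia_i\le C$ such that
\[ n^{1/d}\rho_i\le a_i(\xi_i^\gamma+\xi_i),\qquad\text{where }\xi_i=(1+H)^{(1-\gamma)/\gamma}\sqrt{qv_i}/\delta_n . \]
Considering $\xi_i\le1$ and $\xi_i>1$ separately, we get $\min(1,n^{1/d}\rho_i)\le2a_i\xi_i^\gamma$. Take logarithms, average, and apply Jensen's inequality to the $a_i$. This gives $n^{-1}\sum_i\log\xi_i\ge-C$, that is,
\[ X\ge-C-\tfrac12\log q-\frac{1-\gamma}\gamma\log(1+H). \]
The bound on $H$ in \eqref{eq:h} completes the proof.
\end{proof}

The last two lemmas are in the setting of Theorem \ref{thm:recip}. List the sample along the arc as $y_1,\dots,y_n$. Put $N=D-2$ and, for $1\le k<n$,
\[ \ell_k=|y_{k+1}-y_k|,\qquad\lambda_k=\frac{\ell_k^2}{\sum_j\ell_j^2},\qquad U_k=\sum_{i\le k<j,\ j-i\ge2}\Big(\frac{\ell_k}{|y_j-y_i|}\Big)^N . \]

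\begin{lem}\label{lem:spacing}
In probability, $n\sum_k\ell_k^2\to2\int f_0^{-1}d\vol$ and $\sum_k\lambda_k\psi(y_k)\to P^*\psi$. There are positive numbers $u_N$, $N\ge6$, depending only on $N$ and $\Lambda$ and tending to zero as $N\to\infty$, such that with probability tending to one:
\begin{enumerate}
\item[(a)] $|y_j-y_i|^2\ge\ell_i^2+\dots+\ell_{j-1}^2$ for all $i<j$;
\item[(b)] $\sum_{k\in G}\lambda_k\le3\Lambda^2\sqrt{|G|/n}$ for every index set $G$;
\item[(c)] $(n-1)\prod_k\lambda_k^{1/(n-1)}\ge1/(7\Lambda^2)$;
\item[(d)] $\sum_kU_k\le2u_Nn$.
\end{enumerate}
\end{lem}

\begin{proof}
The exponential representation of uniform spacings gives
\[ \ell_k=\{1+o_P(1)\}\frac{E_k}{nf_0(y_k)}\quad\text{uniformly in }k, \]
with independent standard exponential $E_k$. Moreover $y_k$ is uniformly close to the $k/n$ quantile of $P_0$ along the arc. By the law of large numbers,
\[ n\sum_k\ell_k^2\psi(y_k)\to2P_0(\psi/f_0^2)=2\int\psi f_0^{-1}\,d\vol, \]
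which gives both limits. Part (b) follows from the Cauchy--Schwarz inequality and $\mathrm EE_k^4=24$. Part (c) follows from $\frac12\exp(2\mathrm E\log E_k)>1/7$.

On a subarc shorter than some fixed length, the successive chords have pairwise nonnegative inner products, which gives (a). For longer subarcs the left side of (a) is bounded away from zero and the right side tends to zero.

Extend $(E_k)$ to all integers $k$. By (a), with probability tending to one, every $U_k$ is at most
\[ U_k^*=\sum_{i\le k<j,\ j-i\ge2}\Big(1+\frac1{4\Lambda^2E_k^2}\sum_{i\le l<j,\ l\ne k}E_l^2\Big)^{-N/2}, \]
where $i,j$ now range over the integers. There are $t+1$ terms whose inner sum has $t$ summands. Such an inner sum is independent of $E_k$ and exceeds $t$ except with probability $e^{-ct}$. For $N=6$ each of these terms thus has mean at most $Ct^{-3}$. So $u_N=\mathrm EU_0^*$ is finite for $N\ge6$, and it tends to zero by dominated convergence. The ergodic theorem gives (d).
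\end{proof}

For a permutation $\pi$ of $\{1,\dots,n\}$, put $d_i=|y_{\pi(i+1)}-y_{\pi(i)}|$. Let $K(\pi)$ be the number of pairs $\{k,k+1\}$ that are not adjacent in $\pi$.

\begin{lem}\label{lem:order}
If Lemma \ref{lem:spacing}(a) holds, then $\prod_id_i\ge\prod_k\ell_k$ for every $\pi$, and for $x\ge1$,
\[ \sum_\pi x^{K(\pi)}\prod_id_i^{-N}\le2\prod_k\ell_k^{-N}(1+xU_k). \]
\end{lem}

\begin{proof}
View $\pi$ as a path with $n-1$ edges. Say that an edge $\{i,j\}$ spans $k$ if $i\le k<j$. Any $t$ values of $k$ cut $\{1,\dots,n\}$ into $t+1$ blocks. The path is connected, so at least $t$ of its edges span one of these values. By Hall's theorem, the edges can be matched bijectively to the values $k$ so that each edge spans its partner. The first claim follows from Lemma \ref{lem:spacing}(a).

The edge $\{k,k+1\}$ can only be matched to $k$, so exactly $K(\pi)$ values are matched to other edges. Hence the summand for $\pi$ is one of the terms in the expansion of the product on the right. The chosen edges determine $\pi$ up to reversal.
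\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

\noindent\textbf{Proof of Theorem \ref{thm:conf}.}
We first fix $p$ and a number $b$ such that
\begin{equation}\label{eq:b}
0<b<\min(m,d/\beta),\qquad b>(m-b)\omega .
\end{equation}
This is possible when $\omega=0$. Otherwise $B=\infty$ and $1\le\beta<D/m$, so that $m(\beta-1)<d$. For large $p$ we then have $m(1-\gamma)=m(\beta-1+d/p)/\beta<d/\beta$. The second inequality in \eqref{eq:b} is equivalent to $b>m(1-\gamma)$, so a suitable $b$ exists.

Let $\mathcal M_n(d\theta)=\mathcal L_\theta\,\Pi^0(d\theta)/\mathcal Z_n$. The posterior of $(\theta,\mu)$ is the restriction of $\mathcal M_n(d\theta)\Pi^0(d\mu\mid\theta,Y)$ to $\{\norm\mu_\infty<B\}$. By Lemmas \ref{lem:evid} and \ref{lem:moment}(b), Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}\label{eq:key}
\int e^{n(mX+b\beta V)+Q/4}\,d\mathcal M_n\le e^{Cn}.
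\end{equation}
By Lemma \ref{lem:convex}, the posterior of $\theta$ is at most $e^{-(Q_B-Q)/2}\mathcal M_n$. So the posterior mean of $e^{n(mX+b\beta V)+Q_B/4}$ is also at most $e^{Cn}$. With a larger $C$, the set
\[ \Theta_n=\{\theta:mX+b\beta V+q/4\le C\} \]
has posterior probability at least $1-e^{-n}$.

We have $V\ge0$ and, by Lemma \ref{lem:moment}(a), $\beta V\ge T-X-C$. On $\Theta_n$, therefore,
\begin{equation}\label{eq:two}
mX+q/4\le C\qquad\text{and}\qquad(m-b)X+bT+q/4\le C .
\end{equation}
If $T\le0$, insert Lemma \ref{lem:geom} in the first inequality to get $q/4-C\log q\le C$. If $T>0$, insert it in the second to get
\[ \{b-(m-b)\omega\}T+q/4-C\log q\le C . \]
In both cases $q\le C$ and $T\le C$. Then \eqref{eq:two} and Lemma \ref{lem:geom} give $|X|\le C$. Since $\sigma\le\delta_ne^X$, we conclude that on $\Theta_n$
\[ \sigma\le C\delta_n,\qquad\tau\le Cn^{-1/2},\qquad Q\le Cn . \]
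Moreover \eqref{eq:key} and $X\ge-C$ give $\mathcal M_n(\Theta_n)\le e^{C_1n}$ for a constant $C_1$.

It remains to control $\mu$. We may assume $\epsilon\le1$. Fix $t$ with $t^2/2>C_1$, let $\theta\in\Theta_n$, and work under $\Pi^0(\cdot\mid\theta,Y)$. The process $w=\tau W$ has conditional mean $\hat w$, with $\norm{\hat w}_{\mathbb H}\le\tau\sqrt Q\le C$. The prior law of $w$ is the convolution of the law of $w-\hat w$ with another centered Gaussian law. By Anderson's inequality, $w-\hat w$ is therefore at least as likely as a prior draw to lie in a given symmetric convex set. As $\tau\to0$ uniformly on $\Theta_n$, \eqref{eq:borell} shows that for large $n$
\[ w-\hat w\in t\tau\sqrt n\,\mathbb H_1+\epsilon\mathbb B_1 \]
except with probability $e^{-t^2n/2}$.

Each $\mu(\eta_i)$ has conditional covariance at most $\sigma^2I_D$ and conditional mean within $\sigma\sqrt Q$ of $Y_i$. Since $2s>d$, we have $n\sigma^2\to0$. So for large $n$, $\max_i|Y_i-\mu(\eta_i)|\le\epsilon$ except with probability $e^{-t^2n/2}$.

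Within $\Theta_n$, the two exceptional events have posterior probability at most $2e^{C_1n-t^2n/2}\to0$. Outside them, $\mu=Z+h+e$ with $\norm h_{H^s}\le C$ and $\norm e_\infty\le\epsilon$. Evaluation at $\eta_1$ gives $|Z|\le C$. Thus $\norm{Z+h}_{H^s}\le R$, where $R$ does not depend on $\epsilon$. \qed

\begin{rem}
Exact singularity of the truth is not essential. Suppose the data are perturbed by Gaussian errors $z_i$ of standard deviation at most $n^{-s/d}$. The bound $Cr^d$ on the mass of balls, and hence \eqref{eq:frost}, survives convolution. The proof of Lemma \ref{lem:evid} loses a factor $\exp(-\sum_i|z_i|^2/\delta_n^2)$, which is at least $e^{-Cn}$ with probability tending to one. Theorem \ref{thm:conf} then holds in probability.
\end{rem}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
Part (i) follows from Theorem \ref{thm:cons} and the first claim of Lemma \ref{lem:evid}.

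For (ii) and (iii), let $\mathcal K_F=\{\nu_h:\norm h_{H^s}\le R\}$, with $R=R(F)$ from Theorem \ref{thm:conf}. Closed balls of $H^s$ are compact in the supremum norm, so $\mathcal K_F$ is weakly compact. The bounded Lipschitz distance between $P_{\mu,\sigma}$ and $\nu_h$ is at most $\norm{\mu-h}_\infty+\sigma\sqrt D$. Hence the posterior misses every $f_0\le F$ for which $P_0\notin\mathcal K_F$.

Suppose $s>1$. Fix a continuous density $f$ and $\epsilon\in(0,1)$. By Fubini's theorem there is a unit vector $e$ that is normal to $M$ only on a set of volume zero. For integers $k\ge1$, let $f_k$ be the density proportional to
\[ f(y)\{1+\epsilon\cos(k\langle e,y\rangle)\}. \]
Choose $F>\sup_k\norm{f_k}_\infty$. The image of $\vol$ under $y\mapsto\langle e,y\rangle$ is absolutely continuous. By the Riemann--Lebesgue lemma, $f_k\vol\to f\vol$ weakly and
\begin{equation}\label{eq:ripple}
\int\cos(k\langle e,y\rangle)f_k\,d\vol\to\epsilon/2 .
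\end{equation}

We claim that $f_k\vol\notin\mathcal K_F$ for all large $k$. If not, $f_k\vol=\nu_{h_k}$ along a subsequence with $\norm{h_k}_{H^s}\le R$. Since $s>1$, we may assume that $h_k\to h\in H^s$ uniformly and in $H^1$. Then $\nu_h=f\vol$ and $h(I)\subset M$. By \eqref{eq:GN}, $h\in W^{1,p}$ with $p>d$. Such a map is differentiable almost everywhere and satisfies the area formula \cite{MM}. The set where its derivative has rank less than $d$ thus has an image of volume zero, and so is itself null. At almost every $u$, the range of the derivative is therefore the tangent space of $M$ at $h(u)$, and $e$ is not normal to it. So $g=\langle e,h\rangle$ has $\nabla g\ne0$ almost everywhere.

Put $g_k=\langle e,h_k\rangle$. For a smooth vector field $\varphi$ supported in the interior of $I$,
\[ \int_I\cos(kg_k)\,\nabla g_k\cdot\varphi=-\frac1k\int_I\sin(kg_k)\operatorname{div}\varphi\to0 . \]
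We may replace $\nabla g_k$ by $\nabla g$, by convergence in $H^1$. Let $\varphi$ approximate $|\nabla g|^{-2}\nabla g\,1\{|\nabla g|>\delta\}$ in $L_2$, and then let $\delta\to0$. This gives $\int_I\cos(kg_k)\to0$. That integral is the left side of \eqref{eq:ripple}, a contradiction.

The conditions $\norm{f_0}_\infty<F$ and $P_0\notin\mathcal K_F$ are open in the supremum norm, and $\norm{f_k-f}_\infty\le2\epsilon\norm f_\infty/(1-\epsilon)$. This proves (iii). Taking $f$ constant proves (ii) for $s>1$.

If $s=1$, then $d=1$. Take $F=2/\vol(M)$. The maps with $\norm h_{H^1}\le R$ are uniformly H\"older of order $1/2$. So every measure in $\mathcal K_F$ gives mass at least $cr^2$ to each ball of radius $r\le1$ centered in its support. A smooth positive density bounded by $F$ can give arbitrarily little mass to a fixed small ball centered on $M$. This proves (ii) in the remaining case. \qed

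\medskip
\noindent\textbf{Proof of Theorem \ref{thm:recip}.}
Fix $\delta\in(0,1)$ with $2\delta+3\Lambda^2\sqrt{2\delta}<\epsilon$. We work on the event of Lemma \ref{lem:spacing}. Every requirement that $N$ be large will depend only on $\delta$ and $\Lambda$.

Let $A=\tau^2$, and let $\pi$ list the observations in increasing order of their latent variables. These variables cut $[0,1]$ into $n+1$ intervals. Denote their lengths by $\Delta_0/A,\dots,\Delta_n/A$, so that $A=\sum_i\Delta_i$. The posterior density of $(\pi,\Delta)$ is proportional to
\[ g(A)A^{-n}\,\phi_{\sqrt{1+A+\Delta_0}}(y_{\pi(1)})\prod_{i=1}^{n-1}\Delta_i^{-D/2}e^{-d_i^2/2\Delta_i}. \]
Define a reference probability $\mathrm P^\circ$ as follows. Draw $\pi$ with probability proportional to $\prod_id_i^{-N}$. Then set $\Delta_i=d_i^2/\chi_i$ for $1\le i<n$, where the $\chi_i$ are independent $\chi^2_N$ variables. Put
\[ S=\sum_{i=1}^{n-1}\Delta_i,\qquad A_*=\frac1N\sum_k\ell_k^2\asymp\frac1n,\qquad\Psi=g(A)\Big(\frac{A_*}A\Big)^n\phi_{\sqrt{1+A+\Delta_0}}(y_{\pi(1)}). \]
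The posterior is the normalization of the measure $\Psi\,d\mathrm P^\circ\,d\Delta_0\,d\Delta_n$. With $n'=n-a-1$, for $t\ge S$ and large $n$,
\begin{equation}\label{eq:ends}
\int_{A\ge t}\Psi\,d\Delta_0\,d\Delta_n\le C\int_t^\infty A^a(A_*/A)^n\,dA\le C(A_*/t)^{n'} .
\end{equation}

We first bound the total mass from below. Lemma \ref{lem:order} with $x=1$ gives $\mathrm P^\circ(\pi=\mathrm{id})\ge\frac12e^{-2u_Nn}$. Given $\pi=\mathrm{id}$, the mean of $S$ is $A_*N/(N-2)$. For large $N$, Markov's inequality shows that $S\le(1+\delta/4)A_*$ with conditional probability bounded away from zero. Restrict also $\Delta_0$ and $\Delta_n$ to $[A_*/n,2A_*/n]$. Once $u_N\le\delta/16$, the total mass is at least
\[ n^{-C}(1+\delta/4)^{-n}e^{-2u_Nn}\ge e^{-\delta n/2} \]
for large $n$. Apply \eqref{eq:ends} with $t=\max\{S,(1+\delta)A_*\}$. Since $\log(1+\delta)>\delta/2$, we obtain
\begin{equation}\label{eq:A}
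\Pi_n\{A\ge(1+\delta)A_*\}\to0 .
\end{equation}

Next let $\mathcal E$ be the event that $K(\pi)\ge\delta n$, or that $|N/\chi_i-1|>\delta$ for at least $\delta n$ indices $i$. Put $u_N'=\mathrm P(|N/\chi_1-1|>\delta)$, which tends to zero. Lemma \ref{lem:order} with $x=1/u_N$ and a union bound give
\[ \mathrm P^\circ(\mathcal E)\le2e^{2n}u_N^{\delta n}+2^n(u_N')^{\delta n}. \]
The inequality of arithmetic and geometric means, Lemma \ref{lem:order} and Lemma \ref{lem:spacing}(c) give
\[ A_*/S\le7\Lambda^2\prod_i(\chi_i/N)^{1/(n-1)} . \]
As $\mathrm E(\chi_i/N)^2\le3$, it follows that $\mathrm E^\circ(A_*/S)^{2n'}\le(13\Lambda^2)^{2n}$. By \eqref{eq:ends} with $t=S$ and the Cauchy--Schwarz inequality, the total mass is finite and
\[ \Pi_n(\mathcal E)\le Ce^{\delta n/2}(13\Lambda^2)^n\,\mathrm P^\circ(\mathcal E)^{1/2}. \]
For large $N$ this tends to zero as $n\to\infty$.

Suppose that neither $\mathcal E$ nor the event in \eqref{eq:A} occurs. For all but $2\delta n$ values of $k$, the latent variables of $y_k$ and $y_{k+1}$ are then adjacent, and the interval between them has length at least
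\[ \frac{(1-\delta)\ell_k^2/N}{(1+\delta)A_*}\ge(1-2\delta)\lambda_k . \]
On this interval $\mu$ is a Brownian bridge between the two points, with total variance parameter at most $A=O(1/n)$. By the Gaussian tail bound for bridges and a union bound, all these bridges stay within $o(1)$ of their endpoints with posterior probability tending to one. Lemma \ref{lem:spacing} now gives
\[ \nu_\mu\psi\ge P^*\psi-2\delta-3\Lambda^2\sqrt{2\delta}-o(1). \]
The same bound for $1-\psi$ completes the proof. \qed

\section{Discussion}\label{sec:disc}

When the data have a Lebesgue density, extra prior mass near $\sigma=0$ helps the model resolve fine detail, which is the reason for the choice made in \cite{ZPBD}. On a manifold, the same mass lets the noise level and the amplitude shrink together until the prior competes with the likelihood. For the priors of Assumption \ref{ass:mu}, the conjugate choice $\kappa=2$ prevents this at every regularity. No smaller $\kappa$ does so when $d\ge2$, since $d/s\to2$ as $\beta\to0$.

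Several questions remain open. For the squared exponential prior we have proved only the sufficient condition $\alpha\kappa>d$. For $\beta\ge D/(D-d)$ and an unconditioned prior, Theorem \ref{thm:conf} describes the posterior on each set $\{\norm\mu_\infty<B\}$, but does not exclude that $\norm\mu_\infty$ diverges. Finally, we have located the wrong answer only in the setting of Theorem \ref{thm:recip}. It would be interesting to find it for smoother priors and for surfaces.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:cons}}

We move the diverging factor $\sigma^{-mn}$ from the likelihood into the prior, and then follow the scheme of \cite{Sch}. Let $\tilde\Pi_n$ be the law under which $\mu\sim\Pi_\mu$ and, independently, $\sigma^{-\kappa}\sim\mathrm{Ga}(a_n,b_\sigma)$ with $a_n=a_\sigma+mn/\kappa$. The posterior is the normalization of
\[ \mathcal N_n(d\mu,d\sigma)=\prod_{i=1}^n\frac{\tilde f_{\mu,\sigma}}{f_0}(Y_i)\,\tilde\Pi_n(d\mu,d\sigma). \]

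Fix $\epsilon>0$ and take $\mu^*$ and $t$ from Lemma \ref{lem:cover}. By monotone convergence, $P_0\log(\underline f_\delta/f_0)>-3\epsilon$ for some $\delta>0$. For small $c$ we have $\tilde\Pi_n(cn^{-1/\kappa}\le\sigma\le\delta)\to1$. By \eqref{eq:cond},
\[ \Pi_\mu(\norm{\mu-\mu^*}_\infty\le tcn^{-1/\kappa})=e^{-o(n)} . \]
The strong law of large numbers shows that the total mass of $\mathcal N_n$ eventually exceeds $e^{-4\epsilon n}$. As $\epsilon$ is arbitrary, the total mass is at least $e^{-o(n)}$ almost surely.

It now suffices to show that $\mathcal N_n(P_{\mu,\sigma}\psi\le P_0\psi-\epsilon)$ is almost surely exponentially small, for each $\epsilon>0$ and each Lipschitz $\psi:\R^D\to[0,1]$. Put $\zeta=\exp\{4\epsilon(\psi-P_0\psi)\}$. On the event in question, Hoeffding's lemma gives $P_{\mu,\sigma}\zeta\le e^{-2\epsilon^2}$. By \eqref{eq:vol} and the Lipschitz property of $\zeta$,
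\[ \int_M\zeta(y)(2\pi\sigma^2)^{-d/2}e^{-|y-z|^2/2\sigma^2}\,d\vol(y)\le\zeta(z)+o(1) \]
as $\sigma\to0$, uniformly in $z$. Integrate against $\nu_\mu$ and use $|\nu_\mu\zeta-P_{\mu,\sigma}\zeta|\le C\sigma$. We find $\delta>0$ such that $\int_M\zeta\tilde f_{\mu,\sigma}\,d\vol\le e^{-\epsilon^2}$ on the event, whenever $\sigma\le\delta$. Hence
\[ \mathrm E_{P_0}\Big[\prod_{i=1}^n\zeta(Y_i)\ \mathcal N_n(P_{\mu,\sigma}\psi\le P_0\psi-\epsilon,\ \sigma\le\delta)\Big]\le e^{-\epsilon^2n}. \]
Since $\prod_i\zeta(Y_i)=e^{o(n)}$ almost surely, this part of the mass is exponentially small by the Borel--Cantelli lemma.

Finally, \eqref{eq:vol} gives $\int_M\tilde f_{\mu,\sigma}\,d\vol\le C$ for all $\mu$ and $\sigma$. Therefore
\[ \mathrm E_{P_0}\mathcal N_n(\sigma>\delta)\le C^n\,\tilde\Pi_n(\sigma>\delta)\le C^n\frac{(b_\sigma\delta^{-\kappa})^{a_n}}{\Gamma(a_n+1)}, \]
which decays faster than any exponential. \qed

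\end{document}
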